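# A Short Convergence Proof for Knowledge-Aware Parameter Coaching under Joint Convexity, with Counterexamples to the Published Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Knowledge-Aware Parameter Coaching (KAPC) trains personalized federated models by alternating gradient steps on two blocks of variables. Its main convergence theorem bounds the optimality gap after $k$ rounds by $2L_{\max}d_0^2/(k+4)$, where $d_0$ is the initial distance to a minimizer. We show that this theorem is false as stated, so it cannot be proved at full strength, and we give a short proof of a corrected version. First, under block smoothness and joint convexity, we obtain the published constant for every $k\ge1$, with $d_0$ replaced by the largest distance along the trajectory. The proof applies one inequality twice. It also gives an $O(1/k)$ bound in terms of $d_0$, with an additional condition number. Second, we show that both corrections are needed. Under the published assumptions the method can stall at a non-optimal point, and even under joint convexity no absolute constant $C$ gives the bound $CL_{\max}d_0^2/k$. Finally, we prove the non-convex guarantee for bounded iterates and show that it can fail otherwise.

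**Index Terms**—Federated Learning, Personalization, Block Coordinate Descent, Convergence Analysis.

## 1 Introduction

In personalized federated learning, each client trains its own model while borrowing information from other clients. The KAPC method of Zhi *et al.* [1], [2] records how much is borrowed, layer by layer, in a relationship cube $\mathbf R$. It updates $\mathbf R$ and the client parameters $\mathbf W$ in turn. Its main guarantee [1, Theorem 1] asserts the classical rate of gradient descent for this alternation, and a companion result [1, Theorem 2] treats non-convex objectives.

A proof of the main guarantee meets three obstacles. First, the coupling term is assumed to be convex only in each block separately. This permits saddle points.

Secondly, one step uses only part of the gradient, whereas the optimality gap is controlled by the whole gradient. The standard remedy compares gradients at different points of a round, which lengthens the proof and enlarges the constant.

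Finally, the published bound involves the initial distance to a minimizer. Gradient descent never increases that distance, but alternating steps can.

The second obstacle can be avoided by a suitable potential. The other two make the published statement false. Our contributions are as follows.

- Under block smoothness and joint convexity, we give a short proof of the published bound for $k\ge1$, with the trajectory radius in place of the initial distance. A few more lines restore the initial distance at the cost of a condition number (Theorem 1).
- Under block smoothness alone, we prove that all limit points are critical, and that bounded iterates approach the set of limit points (Theorem 2).
- We give counterexamples to both published statements (Theorem 3). We also show that joint convexity does not rescue the initial-distance bound for any absolute constant, when the dimension is unrestricted (Theorem 4).

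Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 presents the potential and the corrected theorems. Section 5 states the counterexamples, and Section 6 concludes. The proofs are in Appendices A–D. The main proof, in Appendix A, is independent of the counterexamples.

## 2 Related Works

### 2.1 Block Coordinate Descent

The analysis in [1] is based on [3] and [4]. The appendices of [1] were not part of the text available to us, so we compare with these underlying arguments.

Beck and Tetruashvili [3] estimate the decrease in each block, reconstruct the full gradient using a global Lipschitz constant, and solve a scalar recursion. For two blocks, their bound is $4L_{\max}(1+8L_{\max}^2/L_{\min}^2)D^2/(k+4)$. Here $L_{\max}$ and $L_{\min}$ are the larger and smaller block constants, and $D$ is the radius of the initial sublevel set. Sun and Hong [5] refine the reconstruction through a matrix of second derivatives. For exact alternating minimization, also treated in [3], no reconstruction is needed because the partial gradient of the block just updated vanishes. In the non-convex case, Bolte *et al.* [4] assume bounded iterates and a coupling gradient that is Lipschitz on bounded sets. Our proof of Theorem 2 follows their sufficient-decrease argument.

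### 2.2 Worst-Case Analysis

The closest work is that of Kamri *et al.* [6], [7]. The rescaling of Section 3.2 and inequality (10) appear in [7, Theorem 3.1 and Lemma 2.2]. That paper also derives an improved descent lemma and a two-block residual gradient bound, so we claim no novelty for our descent estimate by itself. Its improved bounds on the optimality gap are obtained with numerical semidefinite programming. They include initial-distance bounds for finitely many rounds, and Theorem 4 shows that these do not extend to a uniform $C/k$ bound.

What we add is a single potential that satisfies both estimates in Nesterov's proof for gradient descent [8, Section 2.1.5]. His argument then applies directly. There is no reconstruction step, global Lipschitz constant or computation, and the factor of at least $36$ in the bound above becomes $2$.

The construction for Theorem 4 prescribes a trajectory through a Moreau envelope [9]. Ma and Chen [10] use this device for lower bounds on gradient descent.

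## 3 System Model and Preliminary

### 3.1 System Model

There are $N$ clients, each with a model of $L$ layers. Client $i$ holds $m_i>0$ samples, and $m=\sum_i m_i$. The objective [1, Eq. (9)] is

$$F_{per}(\mathbf W,\mathbf R)=F(\mathbf W)+\lambda H(\mathbf W,\mathbf R)+G(\mathbf R),\qquad G(\mathbf R)=\frac\beta2\sum_{i=1}^N\frac{m_i}{m}\Big\|\mathbf r_i-\frac{\mathbf 1}{N}\Big\|^2, \tag{1}$$

where $\lambda,\beta>0$ and every entry of $\mathbf 1$ is one. In KAPC, $F=\sum_i\frac{m_i}{m}f_i(\mathbf w_i)$ and $H=\sum_i\frac{m_i}{m}f_s(\mathbf r_i\mathbf W,\mathbf w_i)$ for a coaching loss $f_s$. We treat $F$ and $H$ as general functions on Euclidean spaces. The assumptions of [1] are the following.

**Assumption 1 (closed).** The function $F$ is proper and closed.

**Assumption 2 (smooth).** The functions $F$, $H(\cdot,\mathbf R)$ and $H(\mathbf W,\cdot)$ have Lipschitz gradients with respective constants $L_f$, $L_1$ and $L_2$, for all $\mathbf W$ and $\mathbf R$.

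**Assumption 3 (separately convex).** The same functions are convex.

Put $L_w=L_f+\lambda L_1>0$, $L_r=\beta+\lambda L_2$ and $L_{\max}=\max\{L_w,L_r\}$. One round consists of the updates [1, Eqs. (10) and (14)], with the learning rates of [1, Theorem 1]:

$$\mathbf R^{k+1}=\mathbf R^k-\tfrac1{L_r}\nabla_{\mathbf R}F_{per}(\mathbf W^k,\mathbf R^k),\qquad \mathbf W^{k+1}=\mathbf W^k-\tfrac1{L_w}\nabla_{\mathbf W}F_{per}(\mathbf W^k,\mathbf R^{k+1}). \tag{2}$$

Our guarantees concern this iteration, without mini-batches, repeated local steps or normalization.

Given a minimizer $(\mathbf W^*,\mathbf R^*)$, write

$$\Delta_k=F_{per}(\mathbf W^k,\mathbf R^k)-F_{per}(\mathbf W^*,\mathbf R^*),\qquad d_0^2=\|\mathbf W^0-\mathbf W^*\|^2+\|\mathbf R^0-\mathbf R^*\|^2 .$$

The claim of [1, Theorem 1] is that Assumptions 2 and 3 imply

$$\Delta_k\le\frac{2L_{\max}d_0^2}{k+4}. \tag{3}$$

### 3.2 The Preliminary

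Set $x=\sqrt{L_r}\,\mathbf R$, $y=\sqrt{L_w}\,\mathbf W$, $z=(x,y)$ and $f(z)=F_{per}(\mathbf W,\mathbf R)$. Under Assumption 2, each partial gradient of $f$ is $1$-Lipschitz in its own block. This makes $f$ continuously differentiable (see Appendix B). If $P$ is the orthogonal projection onto either block, the usual quadratic upper bound gives

$$f\big(z-P\nabla f(z)\big)\le f(z)-\tfrac12\|P\nabla f(z)\|^2. \tag{4}$$

Let $z_{2k}$ correspond to $(\mathbf W^k,\mathbf R^k)$ and $z_{2k+1}$ to $(\mathbf W^k,\mathbf R^{k+1})$. Let $P_t$ project onto the $x$-block for even $t$ and onto the $y$-block for odd $t$. We split the gradient into an active part and an idle part:

$$g_t=\nabla f(z_t),\qquad a_t=P_tg_t,\qquad b_t=g_t-a_t .$$

Then (2) reads $z_{t+1}=z_t-a_t$. Since there are only two blocks, $P_tg_{t+1}=b_{t+1}$.

## 4 Idle-Gradient Potential Method

### 4.1 Potential Function

Let $z^*$ minimize $f$. We add the idle part of the gradient to the optimality gap:

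$$E_t=f(z_t)-f(z^*)+\tfrac12\|b_t\|^2. \tag{5}$$

When $f$ is convex, Appendix A shows that

$$E_{t+1}\le E_t-\tfrac12\|g_t\|^2,\qquad E_t\le\langle g_t,z_t-z^*\rangle. \tag{6}$$

These are the two estimates that the optimality gap satisfies under ordinary gradient descent. Each half-round therefore counts as a full gradient step.

### 4.2 Convergence Analysis

In the convex setting, we replace Assumption 3 by the following.

**Assumption 4 (jointly convex).** The function $F+\lambda H$ is convex in the pair $(\mathbf W,\mathbf R)$.

Let $D_k$ be the largest Euclidean distance from $(\mathbf W^*,\mathbf R^*)$ to the points $(\mathbf W^j,\mathbf R^j)$ and $(\mathbf W^j,\mathbf R^{j+1})$ with $0\le j<k$. The function $G$ is strongly convex with modulus $\mu=\beta\min_i m_i/m$. Put $\kappa=L_r/\mu\ge1$.

**Theorem 1 (Convergence under the jointly convex setting).** Let Assumptions 2 and 4 hold, and let $(\mathbf W^*,\mathbf R^*)$ be a minimizer of (1). For every $k\ge1$, iteration (2) satisfies

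$$\Delta_k\le\frac{2L_{\max}D_k^2}{2k+3}\le\frac{2L_{\max}D_k^2}{k+4} \tag{7}$$

and

$$\Delta_k\le\frac{(1+\kappa)L_{\max}d_0^2}{2k}. \tag{8}$$

By (4), $D_k$ is at most the radius of the initial sublevel set about the minimizer. If the trajectory stays within distance $d_0$ of the minimizer, (7) gives (3) for $k\ge1$. Bound (8) needs no information about the trajectory. It establishes, under Assumption 4, the $O(\epsilon^{-1})$ complexity announced in [1]. The proof is in Appendix A.

We next drop convexity. Let $\omega$ be the set of limit points of $(\mathbf W^k,\mathbf R^k)$.

**Theorem 2 (Convergence under the non-convex setting).** Under Assumption 2, every limit point of iteration (2) is a critical point of $F_{per}$. If the iterates are also bounded, then the objective values converge, $\omega$ is nonempty, and

$$\lim_{k\to\infty}\operatorname{dist}\big((\mathbf W^k,\mathbf R^k),\omega\big)=0. \tag{9}$$

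This is the conclusion of [1, Theorem 2], with boundedness added as a hypothesis. Boundedness holds, for example, when the initial sublevel set is bounded. The proof is in Appendix B.

## 5 Necessity of the Corrections

### 5.1 Joint Convexity and Boundedness

**Theorem 3 (Failure of the published statements).**

1. There is an instance satisfying Assumptions 1–3 that has a minimizer and a constant run of (2) with $\Delta_k=1$ for all $k$.
2. There is a two-client instance with strongly convex quadratic losses and $f_s(s,w)=(s-w)^2$ that has a constant run with $\Delta_k\ge1/2$, whatever the learning rates.
3. There is an instance satisfying Assumptions 1–3 that has no critical point, and on which no run of (2) has a limit point.

Part 1 refutes (3), even with $D_k$ in place of $d_0$. Part 3 refutes [1, Theorem 2]. Part 2 concerns the squared coaching loss adopted in [1]. That loss satisfies Assumption 3, but it satisfies Assumption 2 only on bounded sets. Part 2 shows that reading Assumption 2 locally does not rescue (3). The proof is in Appendix C.

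### 5.2 The Initial Distance

One might hope that Assumption 4 alone repairs (3). At $k=0$ it does not. Take $N=L=\lambda=1$, $\beta=1/2$, $F=0$ and $H=(w+r-1)^2/2$, and start from $(w,r)=(1,2)$. The two sides of (3) are then $9/4$ and $3/2$. Excluding $k=0$ and enlarging the constant does not help either.

**Theorem 4 (No uniform initial-distance bound).** For every $C>0$, there are an instance satisfying Assumptions 1–4 with $F_{per}$ strongly convex, an initial point, and an integer $k\ge1$ such that (2) gives $\Delta_k>CL_{\max}d_0^2/k$.

Thus $D_k$ cannot be replaced by $d_0$ in (7), and $1+\kappa$ cannot be replaced by an absolute constant in (8). In these instances $H$ is a general smooth convex function, and the dimension grows with $C$. The proof is in Appendix D.

## 6 Conclusion

The convergence theorems of [1] do not hold as published. Under block smoothness and joint convexity, one potential reduces the analysis of (2) to that of gradient descent. For $k\ge1$, it gives the published constant with the trajectory radius, and an initial-distance bound with an additional condition number. Without convexity, the published guarantee holds for bounded iterates. We have not determined the best dependence on $\kappa$ in (8).

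## Appendix A: Proof of Theorem 1

Translate so that $z^*=0$ and $f(0)=0$. For all $u,v$ and either block projection $P$,

$$f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle+\tfrac12\big\|P\big(\nabla f(v)-\nabla f(u)\big)\big\|^2. \tag{10}$$

Indeed, the convex function $h=f-\langle\nabla f(u),\cdot\rangle$ is minimized at $u$ and also satisfies (4). Hence $h(u)\le h(v)-\frac12\|P\nabla h(v)\|^2$, which is (10).

**Proof of (6).** Apply (10) with $(u,v,P)=(z_{t+1},z_t,P_t)$ and with $(u,v,P)=(z_t,0,I-P_t)$:

$$f(z_t)-f(z_{t+1})\ge\langle b_{t+1},a_t\rangle+\tfrac12\|a_t-b_{t+1}\|^2=\tfrac12\|a_t\|^2+\tfrac12\|b_{t+1}\|^2,$$

$$0\ge f(z_t)-\langle g_t,z_t\rangle+\tfrac12\|b_t\|^2 .$$

Since $\|g_t\|^2=\|a_t\|^2+\|b_t\|^2$, these are the two inequalities in (6). At $t=0$ they give

$$E_1\le\langle g_0,z_0\rangle-\tfrac12\|g_0\|^2\le\tfrac12\|z_0\|^2. \tag{11}$$

**Proof of (7).** Put $\rho=\sqrt{L_{\max}}\,D_k$, so that $E_t\le\rho\|g_t\|$ for $t<2k$. As $\Delta_k\le E_{2k}$, we may assume $E_{2k}>0$. For $1\le t<2k$, (6) gives

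$$\frac1{E_{t+1}}-\frac1{E_t}\ge\frac{E_t-E_{t+1}}{E_t^2}\ge\frac1{2\rho^2}.$$

Summing, and using $1/E_1\ge2/\rho^2$ from (11), we get $1/E_{2k}\ge(2k+3)/(2\rho^2)$. ∎

**Proof of (8).** By Assumption 4, $f(z)-\|x\|^2/(2\kappa)$ is convex. Let $t$ be odd, so that $a_t$ lies in the $y$-block and $b_t$ in the $x$-block. Then

$$f(z_t)\le\langle a_t,y_t\rangle+\langle b_t,x_t\rangle-\frac{\|x_t\|^2}{2\kappa}\le\langle a_t,y_t\rangle+\frac\kappa2\|b_t\|^2 .$$

Since $y_{t+2}=y_t-a_t$ and $\kappa\ge1$, it follows that

$$2f(z_t)\le\|y_t\|^2-\|y_{t+2}\|^2+\kappa\|g_t\|^2 .$$

Sum over $t=1,3,\dots,2k-1$. The values $f(z_t)$ are nonincreasing, $y_1=y_0$, and $\sum_{t\ge1}\|g_t\|^2\le2E_1\le\|z_0\|^2$ by (6) and (11). Hence $2k\Delta_k\le(1+\kappa)\|z_0\|^2\le(1+\kappa)L_{\max}d_0^2$. ∎

## Appendix B: Proof of Theorem 2

We first check that $\nabla f$ is continuous. For a unit vector $h$ in the $x$-block, the quotient $(f(x+\varepsilon h,y)-f(x,y))/\varepsilon$ is continuous in $y$. It lies within $\varepsilon/2$ of $\langle\nabla_xf(x,y),h\rangle$, so $\nabla_xf$ is continuous in $y$ as a uniform limit. Being also $1$-Lipschitz in $x$, it is jointly continuous. The same argument applies to $\nabla_yf$.

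Suppose $z_{2k_j}\to\bar z$. By (4), $f(z_t)$ decreases to $f(\bar z)$ and $a_t\to0$. Hence $z_{2k_j+1}\to\bar z$ as well. Passing to the limit in $a_{2k_j}$ and $a_{2k_j+1}$ shows that both partial gradients vanish at $\bar z$.

If the iterates are bounded, they have a limit point, so the objective values converge. If (9) failed, some subsequence would stay a fixed positive distance from $\omega$. That subsequence would have a limit point in $\omega$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

**Part 1.** Take $N=L=\lambda=\beta=1$, $F(w)=\max\{|w|-1,0\}^2$ and $f_s(s,w)=s-w$. Then $H=(r-1)w$ is affine in each variable, and Assumptions 1–3 hold. We have

$$F_{per}=F(w)-\tfrac12w^2+\tfrac12(w+r-1)^2 .$$

The term $F(w)-w^2/2$ is at least $-1/2$ for $|w|\le1$, and it equals $(|w|-2)^2/2-1$ otherwise. Thus $\min F_{per}=-1$. At $(w,r)=(0,1)$, both the gradient and the value are zero.

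**Part 2.** Take $N=2$, $L=1$, $m_1=m_2$, $\lambda=1$, $\beta=4$, $f_1(w)=(w-5)^2/16$ and $f_2(w)=(w+5)^2/16$. The objective

$$F_{per}=\tfrac12\sum_{i=1}^2\Big[f_i(w_i)+(\mathbf r_i\cdot\mathbf W-w_i)^2+2\big\|\mathbf r_i-(\tfrac12,\tfrac12)\big\|^2\Big]$$

is coercive, so it has a minimizer. At $\mathbf W=(1,-1)$, $\mathbf r_1=(\frac34,\frac14)$, $\mathbf r_2=(\frac14,\frac34)$, the residuals $\mathbf r_i\cdot\mathbf W-w_i$ are $-\frac12$ and $\frac12$. Therefore

$$2\nabla_{\mathbf r_1}F_{per}=-(1,-1)+4(\tfrac14,-\tfrac14)=0,\qquad 2\,\partial_{w_1}F_{per}=-\tfrac12+\tfrac14+\tfrac14=0 .$$

The derivatives for client 2 vanish by symmetry. The value at this point is $3/2$, whereas $\mathbf W=(5,-5)$, $\mathbf r_1=(1,0)$, $\mathbf r_2=(0,1)$ has value $1$.

The client rule [1, Eq. (17)] differs from (2) because it freezes $\mathbf s_i=\mathbf r_i\mathbf W$, but it stalls too. Replace $16$ by $8$ in both losses. At the same point, the frozen derivative for client 1 is $-1+2(1-\frac12)=0$, and client 2 is symmetric. The rows of $\mathbf R$ are already normalized, and the value is $5/2>1$.

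**Part 3.** Take $N=L=1$, $H=0$ and $F(w)=\log(1+e^w)$. Then $\partial_wF_{per}>0$ everywhere, so there is no critical point. By Theorem 2, there is no limit point. ∎

## Appendix D: Proof of Theorem 4

We build a trajectory with $M$ legs that move away from the minimizer, followed by a slow leg that leads to it.

Let $\psi$ be a maximum of finitely many affine functions. Its Moreau envelope $\varphi(z)=\min_\pi\{\psi(\pi)+\frac12\|z-\pi\|^2\}$ is convex and $1$-smooth, and $\nabla\varphi(z)=z-\pi$ for the minimizing $\pi$ [9]. If an affine piece of slope $g$ attains the maximum at $\pi$, then $\pi$ is the minimizer for $z=\pi+g$. Consequently,

$$\nabla\varphi(\pi+g)=g,\qquad \varphi(\pi+g)=\psi(\pi)+\tfrac12\|g\|^2. \tag{12}$$

**Step 1: The construction.** Let $u_0,\dots,u_M$ be an orthonormal basis of $\mathbb R^{M+1}$. Define

$$e_j=5u_j+\frac{u_0}M,\quad v_j=4u_j+u_0\quad(1\le j\le M),\qquad e_{M+1}=v_{M+1}=q=100u_0-5\sum_{j=1}^Mu_j,$$

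and put $\delta_j=e_j-v_j$. Direct calculation gives the following facts.

- (a) For every $j$, $\|\delta_j\|^2\le2$ and $\langle\delta_j,e_j\rangle\ge2\|\delta_j\|^2$.
- (b) All inner products among $e_1,v_1,\dots,e_M,v_M$ are positive. For $i\le M$, $\langle v_i,q\rangle=80$ and $\langle e_i,q\rangle>-25$.
- (c) $\sum_{j=1}^{M+1}e_j=101u_0$.

Let $n_j=Q^j$, where the even integer $Q\ge2$ is chosen in Step 2. Starting from $p_0=0$, define for $1\le j\le M+1$

$$p_j=p_{j-1}+\frac{(n_j-1)(e_j,e_j)+(e_j,v_j)}{n_j},\qquad S_j=\{(e_j,v_j),\,(v_j,e_j),\,(0,v_j)\},$$

$$\psi_j(z)=\gamma_j+\frac1{n_j}\max_{s\in S_j}\langle s,p_j-z\rangle .$$

The constants are fixed backwards by $\gamma_{M+1}=0$ and $\gamma_j=\psi_{j+1}(p_j)$. Let $\varphi$ be the envelope of $\psi=\max\{0,\psi_1,\dots,\psi_{M+1}\}$. The *test points* of leg $j$ are

$$\pi_r=p_j-\frac{r(e_j,e_j)}{n_j}\quad(0\le r<n_j),\qquad \pi'_r=p_j-\frac{(r-1)(e_j,e_j)+(\delta_j,v_j)}{n_j}\quad(1\le r<n_j).$$

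**Step 2: For large $Q$, $\psi=\psi_j$ at the test points of leg $j$.** Let $\pi$ be such a point, and fix $1\le i\le M$.

If $j\le i$, then $p_i-\pi$ is a nonnegative combination of the vectors $(e_l,e_l)$, $(e_l,v_l)$, $(\delta_l,v_l)$ with $l\le i$. By (b), each of them has positive inner product with $(0,v_i)\in S_i$.

If $j>i$, then $\pi-p_i$ is a nonnegative combination of the vectors $(e_l,e_l)$, $(e_l,v_l)$, $(e_l+v_l,e_l)$ with $l>i$. This follows from

$$n_j(\pi_r-p_{j-1})=(n_j-1-r)(e_j,e_j)+(e_j,v_j),$$

$$n_j(\pi'_r-p_{j-1})=(n_j-1-r)(e_j,e_j)+(e_j+v_j,e_j).$$

By (b), each of these vectors has positive inner product with every $s\in S_i$. For $l=M+1$, the products are at least $80-2\cdot25$.

The vectors listed are finite in number and independent of $Q$. Hence there is $\varepsilon>0$, independent of $Q$, such that each product is at least $\varepsilon$ times the norm of the listed vector. The triangle inequality extends this to nonnegative combinations, so

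$$\psi_i(\pi)-\gamma_i\ge\frac{\varepsilon\|\pi-p_i\|}{n_i}\quad(j\le i),\qquad \psi_i(\pi)-\gamma_i\le-\frac{\varepsilon\|\pi-p_i\|}{n_i}\quad(j>i).$$

Let $B$ be the largest norm of an element of $\bigcup_lS_l$. Since $\psi_{i+1}(p_i)=\gamma_i$, we have $|\psi_{i+1}(\pi)-\gamma_i|\le B\|\pi-p_i\|/(Qn_i)$. Choosing $Q\ge B/\varepsilon$ gives

$$\psi_1(\pi)\le\dots\le\psi_j(\pi)\ge\dots\ge\psi_{M+1}(\pi).$$

Finally, taking $s=(0,v_j)$ shows that $\psi_j\ge\gamma_j$ both at $\pi$ and at $p_{j-1}$. Thus $\gamma_1\ge\dots\ge\gamma_{M+1}=0$ and $\psi_j(\pi)\ge0$. This proves the claim.

**Step 3: The trajectory.** Fix a leg $j$, and drop this index from $e$, $v$, $\delta$ and $n$. At $\pi_r$, the maximum defining $\psi_j$ is attained by $s=(e,v)$. At $\pi_0$, it is also attained by $(0,v)$. At $\pi'_r$, it is attained by $(v,e)$, because with $h=(r-1)(e,e)+(\delta,v)$, fact (a) gives

$$\langle(v,e)-(e,v),h\rangle=\langle\delta,e\rangle-2\|\delta\|^2\ge0,\qquad \langle(e,v)-(0,v),h\rangle=(r-1)\|e\|^2+\langle e,\delta\rangle\ge0 .$$

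In each case, Step 2 and (12) give $\nabla\varphi(\pi-s/n)=-s/n$.

Now run alternating unit gradient steps on $\varphi$. Put $\zeta_r=\pi_r-(e,v)/n$, so that $\zeta_{n-1}=p_{j-1}$. The $x$-step takes $\zeta_r$ to $\pi_r-(0,v)/n$. For $r\ge1$, this point equals $\pi'_r-(v,e)/n$, and the $y$-step takes it to $\zeta_{r-1}$. For $r=0$, the $y$-step takes it to $p_j$. The run from $p_0$ therefore traverses all the legs, spending $n_j$ rounds on leg $j$.

**Step 4: The gap.** The point $z^*=p_{M+1}$ minimizes $\varphi$, since $\varphi\ge0$ and $\varphi(z^*)\le\psi(z^*)=0$. By (a), (c) and $\sum_j1/n_j\le1$,

$$\|z^*-p_0\|=\Big\|(101u_0,101u_0)-\sum_j\frac{(0,\delta_j)}{n_j}\Big\|\le102\sqrt2 .$$

Let $n=n_{M+1}$. The point $\zeta_{n/2-1}$ of the last leg is reached after some number $k\ge n/2$ of rounds. By (12),

$$k\,\varphi(\zeta_{n/2-1})=k\,\frac{(n-1)\|q\|^2}{n^2}\ge\frac{\|q\|^2}4\ge\frac{25M}4 .$$

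For large $M$, this exceeds $C\|z^*-p_0\|^2$.

**Step 5: An instance of (1).** Write $z^*=(x^*,y^*)$. Take one client with $M+1$ scalar layers, $\lambda=1$, and

$$F(\mathbf W)=\tfrac\beta2\|\mathbf W\|^2,\qquad H(\mathbf W,\mathbf R)=\varphi(\mathbf R-\mathbf 1+x^*,\ \mathbf W+y^*),\qquad (\mathbf W^0,\mathbf R^0)=(-y^*,\ \mathbf 1-x^*).$$

Assumptions 1–4 hold with $L_w=L_r=1+\beta$. For every $\beta\ge0$, the point $(\mathbf 0,\mathbf 1)$ is a minimizer with value zero, and $d_0=\|z^*-p_0\|$.

At $\beta=0$, iteration (2) is the run of Step 3, so $k\Delta_k>CL_{\max}d_0^2$. For this fixed $k$, both sides are continuous in $\beta$. The inequality therefore persists for small $\beta>0$, where $F_{per}$ is strongly convex. ∎
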